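# LOCAL BOUNDEDNESS AND THE MINTY–BROWDER THEOREM FOR ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Throughout, $X$ is a real Banach space, paired with its dual $X^*$ by $\langle x,x^*\rangle$. We write $I$ for the identity and $B(x,r)$ for a closed ball. A multivalued mapping $T:X\to X$, with domain $D(T)$ and range $R(T)$, is called *accretive* if

$$(1.1)\qquad \|x-y\|\le\|x-y+\lambda(v-w)\|$$

whenever $v\in T(x)$, $w\in T(y)$, and $\lambda>0$. It is called *m-accretive* if also $R(I+\lambda T)=X$ for every $\lambda>0$. It is *locally bounded* at $x$ if it maps some neighborhood of $x$ into a bounded set.

A single-valued mapping is *demicontinuous* if it is continuous from the strong topology to the weak topology. It is *hemicontinuous* if its restriction to each line segment in its domain is demicontinuous. The space $X$ is *smooth* if its norm is Gâteaux differentiable away from the origin.

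In a Hilbert space, the accretive operators are the monotone operators, and three facts about them are basic. Such an operator is locally bounded in the interior of its domain (R. T. Rockafellar [19]). If it is hemicontinuous on an open set, it is demicontinuous there (T. Kato [14]). If it is hemicontinuous and everywhere defined, it is m-accretive (G. J. Minty [17], F. E. Browder [5]). Rockafellar and Kato proved the first two facts for monotone operators from any Banach space to its dual.

For accretive operators, the three facts have long been known when $X^*$ is uniformly convex; see Browder [5], Kato [15], and P. M. Fitzpatrick, P. Hess, and Kato [11]. This hypothesis excludes $L^1$, the spaces of continuous functions, and many norms on Hilbert space. In a general Banach space, R. H. Martin [16] proved that an everywhere defined accretive operator is m-accretive if it is *strongly* continuous. The multivalued theorems of C. H. Morales [18] and D. Bothe [3] also use the strong topology on the range. L. Veselý [23] showed that an accretive operator on a separable space is strongly continuous outside a set of the first category. This gives local boundedness at most interior points of the domain.

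We show here that strong continuity can be replaced by demicontinuity in every Banach space, and by hemicontinuity in every separable, reflexive, or smooth one. We also determine the spaces in which local boundedness holds for every equivalent norm.

**THEOREM 1.** *Let $X$ be a Banach space, and let $T$ be a single-valued accretive operator with $D(T)=X$. Suppose that one of the following conditions holds:*

(a) *$T$ is demicontinuous;*

(b) *$T$ is hemicontinuous, and $X$ is separable, reflexive, or smooth;*

(c) *$T$ is strongly continuous on each line segment.*

*Then $T$ is m-accretive.*

*The restriction on $X$ in* (b) *cannot be omitted: on $C([0,1]^{\omega_1})$ there is an everywhere defined, hemicontinuous, accretive operator with bounded range that is not m-accretive.*

Theorem 1 and the next two corollaries are proved in Section 3.

**COROLLARY 1.1.** *If $T$ satisfies the hypothesis of Theorem 1 and $T-kI$ is accretive for some $k>0$, then $T$ is a bijection of $X$ onto itself.*

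**COROLLARY 1.2.** *Let $T$ satisfy the hypothesis of Theorem 1. For each $x\in X$ there is exactly one strongly continuous, weakly differentiable function $u:[0,\infty)\to X$ such that*

$$u'(t)+T(u(t))=0\quad(t\ge0),\qquad u(0)=x.$$

*The distance between two solutions is nonincreasing.*

Our second theorem is the accretive counterpart of the boundedness theorem of [19].

**THEOREM 2.** *The following properties of a Banach space $X$ are equivalent:*

(a) *$X$ has no subspace isomorphic to $c_0$;*

(b) *for every equivalent norm on $X$, every accretive operator $T$ is locally bounded at each point of $\operatorname{int}D(T)$.*

*If* (a) *fails, then for some equivalent norm there is an everywhere defined, single-valued, m-accretive operator that is strongly continuous on each line but is not locally bounded at the origin.*

Theorem 2 and the following corollaries are proved in Section 4. The first corollary corresponds to Kato's theorem, and the second to the last assertion of [19, Theorem 1].

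**COROLLARY 2.1.** *Suppose that $X$ is reflexive, or that $X$ is separable or smooth and has no subspace isomorphic to $c_0$. Then every hemicontinuous accretive operator with open domain is demicontinuous.*

**COROLLARY 2.2.** *Let $X$ be reflexive, let $T$ be m-accretive, and let $x\in\operatorname{cl}D(T)$. Then $T$ is locally bounded at $x$ if and only if $x\in\operatorname{int}D(T)$.*

**COROLLARY 2.3.** *Let $X$ be reflexive, with a norm that is Fréchet differentiable away from the origin. If an accretive operator with domain $X$ has no proper accretive extension, then it is m-accretive.*

In particular, all three Hilbert-space facts hold in every reflexive space and in $L^1[0,1]$, under any equivalent norm. We know of no earlier form of Theorem 1 that dispenses with both the smoothness of the space and the strong continuity of the operator.

The existence proof does not use differential equations. Its main step is Lemma 1, which turns an inequality satisfied by *some* subgradient of a convex function into one satisfied by *all* of them. Several other steps have antecedents. The test functions in Lemma 2 are a stationary form of the inequalities defining Ph. Bénilan's integral solutions [1]. Lemma 3 is a familiar type of argument going back to J. Caristi [6]. Lemma 4 is related to the Rainwater–Simons theorem on weak convergence [20]. Lemma 6 was suggested by theorems of J. Elton [10] and V. P. Fonf [12], [13], which connect copies of $c_0$ with the size of sets of norming functionals. We prove all the lemmas directly.

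## 2. GENERAL EXISTENCE THEOREMS

Let $g:X\to\mathbb R$ be convex and 1-Lipschitz. Its directional derivative

$$g'(x;v)=\inf_{t>0}\frac{g(x+tv)-g(x)}t=\max_{x^*\in\partial g(x)}\langle v,x^*\rangle$$

is sublinear and 1-Lipschitz in $v$, and upper semicontinuous in $x$. When $g$ is the norm, we write $[x,v]$ for $g'(x;v)$ and $J(x)$ for $\partial g(x)$. Thus accretivity means that $[x-y,v-w]\ge0$. Likewise, $V-I$ is accretive if and only if

$$(2.1)\qquad [x-y,v-w]\ge\|x-y\|\qquad(v\in V(x),\ w\in V(y)).$$

In that case

$$(2.2)\qquad (1+s)\|x-y\|\le\|x-y+s(v-w)\|\qquad(s\ge0).$$

A multivalued mapping $V:K\to X$, where $K\subset X$, will be called *weakly upper semicontinuous* if its values are nonempty, convex, and weakly compact, and $\{x\in K\mid V(x)\subset O\}$ is strongly open in $K$ for each weakly open set $O$. Suppose $x_n\to x$ in $K$ and $v_n\in V(x_n)$. Then $(v_n)$ has a weak cluster point in $V(x)$, by the compactness of $V(x)$. The sequence is also weakly bounded, hence bounded. Thus $V$ is locally bounded on $K$.

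For a closed convex set $C$ and $x\in C$, we denote by $C_x$ the closure of the convex cone $\bigcup_{t>0}t(C-x)$.

**THEOREM 3.** *Let $C$ be a closed convex subset of a Banach space $X$, let $x_0\in C$, and let $K=C\cap B(x_0,r)$. Let $V:K\to X$ be weakly upper semicontinuous, with $V-I$ accretive. Suppose that $V(x)$ meets $-C_x$ for every $x\in K$, and that $V(x_0)$ contains an element of norm less than $r$. Then $0\in V(x)$ for some $x\in K$.*

For single-valued operators on the whole space, we can do without local boundedness.

**THEOREM 4.** *Let $T$ be a single-valued accretive operator defined on all of a Banach space $X$. Suppose that*

$$(2.3)\qquad x_n\to x\ \text{ and }\ \sup_n\|T(x_n)\|<\infty\quad\Longrightarrow\quad T(x_n)\to T(x)\ \text{ weakly}.$$

*Then $T$ is m-accretive.*

Both theorems rest on the following three lemmas.

**LEMMA 1.** *Let $C$ be a nonempty closed convex set. Let $V:C\to X$ be weakly upper semicontinuous, with bounded range, and let $V(x)$ meet $-C_x$ for every $x\in C$. Let $g:X\to\mathbb R$ be convex and 1-Lipschitz, let $h:C\to\mathbb R$ be continuous, and suppose that*

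$$(2.4)\qquad g'(x;v)\ge h(x)\qquad(\forall x\in C,\ \forall v\in V(x)).$$

*Then for each $x\in C$ there is a $v\in V(x)\cap(-C_x)$ with $g'(x;-v)\le-h(x)$. If $g$ is bounded below on $C$, then $\inf_Ch\le0$.*

*Proof.* Let $M$ bound the norms of the elements of $V(C)$. Let $f=g$ on $C$ and $f=+\infty$ elsewhere. For $x\in C$,

$$\partial f(x)=\{x^*\mid\langle d,x^*\rangle\le g'(x;d)\ \text{ for all }d\in C_x\}.$$

The function equal to $g'(x;\cdot)$ on $C_x$ and to $+\infty$ elsewhere is sublinear and lower semicontinuous, so it is the support function of $\partial f(x)$. Since $V(x)$ is convex and weakly compact, the minimax theorem [21] gives

$$(2.5)\qquad m(x):=\max_{v\in V(x)\cap(-C_x)}\bigl(-g'(x;-v)\bigr)=\inf_{x^*\in\partial f(x)}\ \max_{v\in V(x)}\langle v,x^*\rangle .$$

We must show that $m\ge h$. We first prove the following assertion.

(2.6) *If $m(x)<c$, there is a $v\in V(x)$ such that every neighborhood of $x$ contains a point $y\in C$ with $m(y)<c$ and $g'(y;v)<c$.*

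Let $v$ attain the first maximum in (2.5). Choose $\varepsilon>0$ with $m(x)+\varepsilon^2+(M+4)\varepsilon<c$. By (2.5), there is an $x^*\in\partial f(x)$ such that

$$(2.7)\qquad \langle w,x^*\rangle<m(x)+\varepsilon^2$$

for all $w\in V(x)$. By upper semicontinuity, (2.7) also holds for all $w\in V(y)$ when $y\in C$ is near $x$.

Taking $w=v$, we see that $g'(x;-v)-\langle-v,x^*\rangle<\varepsilon^2$. Since $-v\in C_x$, there is a positive multiple $d$ of an element of $C-x$ such that $\|d+v\|<\varepsilon$ and $g'(x;d)-\langle d,x^*\rangle<\varepsilon^2$. For all small $t>0$ we then have

$$f(x+td)-f(x)-t\langle d,x^*\rangle<t\varepsilon^2.$$

Because $x^*\in\partial f(x)$, this says that $x^*$ is a $t\varepsilon^2$-subgradient of $f$ at $x+td$. The lemma of A. Brøndsted and Rockafellar [4] therefore yields $y\in C$ and $y^*\in\partial f(y)$ with

$$\|y-x-td\|\le t\varepsilon,\qquad\|y^*-x^*\|\le\varepsilon .$$

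As $t\to0$, the point $y$ tends to $x$. For small $t$, relations (2.5) and (2.7) give

$$m(y)\le\max_{w\in V(y)}\langle w,y^*\rangle\le m(x)+\varepsilon^2+M\varepsilon<c.$$

Put $e=(y-x)/t$, so that $\|e+v\|\le2\varepsilon$. By convexity,

$$g'(y;-e)\le\frac{g(x)-g(y)}t\le-g'(x;e).$$

Hence $g'(y;v)\le-g'(x;-v)+4\varepsilon=m(x)+4\varepsilon<c$. This proves (2.6).

Now suppose that $m(x_0)<c<h(x_0)$. Let $B_0$ be a closed ball centered at $x_0$ such that $h>c$ on $B_0\cap C$. Suppose we have a closed ball $B_k$ centered at a point $x_k\in C$ with $m(x_k)<c$. By (2.6), there are $v_k\in V(x_k)$ and $x_{k+1}\in C\cap\operatorname{int}B_k$ with

$$m(x_{k+1})<c,\qquad g'(x_{k+1};v_k)<c.$$

Since $g'(\cdot\,;v_k)$ is upper semicontinuous, it is less than $c$ throughout some closed ball $B_{k+1}\subset B_k$, centered at $x_{k+1}$ and of positive radius at most $2^{-k}$.

The points $x_k$ converge to a point $\bar x\in C$ that lies in every $B_k$. Thus all the $v_k$ belong to the set $\{v\mid g'(\bar x;v)\le c\}$, which is closed and convex, hence weakly closed. They have a weak cluster point $\bar v\in V(\bar x)$. Therefore $g'(\bar x;\bar v)\le c<h(\bar x)$, contrary to (2.4). This proves that $m\ge h$.

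Finally, let $g$ be bounded below on $C$, and let $\varepsilon>0$. Ekeland's principle [9] gives an $x\in C$ with $g(y)\ge g(x)-\varepsilon\|y-x\|$ for all $y\in C$. Then $g'(x;d)\ge-\varepsilon\|d\|$ on $C_x$, and so $h(x)\le m(x)\le M\varepsilon$. ∎

The mapping $\rho$ in the next lemma will be the identity in the proof of Theorem 3. The general case is needed for Theorem 4.

**LEMMA 2.** *Let $C$ and $V$ be as in Lemma 1, with $C$ bounded, and let $\rho:C\to C$ be continuous. Suppose that, whenever $v\in V(x)$ and $w\in V(y)$, the vector $x-\rho(x)$ is a nonnegative multiple of $v$, and*

$$(2.8)\qquad[\rho(x)-\rho(y),v-w]\ge\|\rho(x)-\rho(y)\|.$$

*Then $0\in V(p)$ for some $p\in C$.*

*Proof.* The right derivative of a convex function along a line is nondecreasing. Hence, for every continuous convex $g$,

$$(2.9)\qquad g'(x;v)\ge g'(\rho(x);v)\qquad(v\in V(x)).$$

For $y\in C$, $w\in V(y)$, and $\lambda>0$, define a bounded continuous function on $C$ by

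$$k_{y,w,\lambda}(x)=\lambda^{-1}\bigl((1+\lambda)\|\rho(x)-\rho(y)\|-\|\rho(x)-\rho(y)-\lambda w\|\bigr).$$

If $v\in V(x)$, then (2.9), (2.8), and sublinearity give

$$[x-\rho(y),v]\ge[\rho(x)-\rho(y),v]\ge\|\rho(x)-\rho(y)\|-[\rho(x)-\rho(y),-w]\ge k_{y,w,\lambda}(x).$$

Consequently, each convex combination $h=\sum c_ik_{y_i,w_i,\lambda_i}$ satisfies (2.4) with $g=\sum c_i\|\cdot-\rho(y_i)\|$. By Lemma 1, $\inf_Ch\le0$.

In the Banach space of bounded functions on $C$, the convex hull of the functions $k_{y,w,\lambda}$ is therefore disjoint from the open convex cone of functions with positive infimum. Separating these sets, we obtain a positive linear functional $\mu$ with $\mu(1)=1$ and $\mu(k_{y,w,\lambda})\le0$ for all $y,w,\lambda$. Put

$$G(z)=\mu\bigl(\|\rho(\cdot)-z\|\bigr)\qquad(z\in X).$$

The function $G$ is nonnegative, convex, and 1-Lipschitz, and

$$(2.10)\qquad\|z-z'\|\le G(z)+G(z').$$

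The inequality $\mu(k_{y,w,\lambda})\le0$ reads $(1+\lambda)G(\rho(y))\le G(\rho(y)+\lambda w)$. Letting $\lambda\to0$ and using (2.9), we get

$$G'(y;w)\ge G(\rho(y))\qquad(\forall y\in C,\ \forall w\in V(y)).$$

Thus Lemma 1 applies again, with $g=G$ and $h=G\circ\rho$. It gives points $y_n\in C$ with $G(\rho(y_n))\to0$. By (2.10), the sequence $\rho(y_n)$ converges to some $p\in C$, and $G(p)=0$. Then (2.10) and the Lipschitz property show that $G(z)=\|z-p\|$ for all $z$. The first assertion of Lemma 1, at the point $p$, now gives a $v\in V(p)$ with

$$\|v\|=G'(p;-v)\le-G(\rho(p))\le0.\qquad∎$$

**LEMMA 3.** *Let $K$ be closed, and let $V:K\to X$ have nonempty, weakly compact values, with $V-I$ accretive. Suppose that $N(x)=\min\{\|v\|\mid v\in V(x)\}$ is lower semicontinuous. Then for each $x_0\in K$ there is a $q\in K$ such that*

$$(2.11)\qquad N(q)+\|q-x_0\|\le N(x_0),$$

*and such that $0\in V(q)$ if $q\in R(I+sV)$ for some $s>0$.*

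*Proof.* By Ekeland's principle, there is a $q$ satisfying (2.11) such that $N(x)+\|x-q\|>N(q)$ for all $x\in K\setminus\{q\}$. Suppose that $q=p+sv$ with $v\in V(p)$. Take $w\in V(q)$ of least norm. By (2.2), $(1+s)\|p-q\|\le sN(q)$, and hence

$$N(p)+\|p-q\|\le(s^{-1}+1)\|p-q\|\le N(q).$$

Therefore $p=q$ and $v=0$. ∎

*Proof of Theorem 3.* Closed balls are weakly closed, so the function $N$ of Lemma 3 is lower semicontinuous. Let $q$ be the point given by that lemma. Since $\|q-x_0\|<r$, there is a $\delta>0$ such that $C'=C\cap B(q,\delta)$ lies in $K$ and $V$ is bounded on $C'$, say by $M$. Choose $s>0$ with $sM<\delta$, and put

$$W(x)=x-q+sV(x)\qquad(x\in C').$$

Then $W$ is weakly upper semicontinuous, its range is bounded, and $W-I$ is accretive.

Given $x\in C'$, take $v\in V(x)\cap(-C_x)$ and put $d=q-x-sv$. Then $d\in C_x$, so $d$ is a limit of positive multiples $d_n$ of elements of $C-x$. The point $x+d=q-sv$ is interior to $B(q,\delta)$. Hence, for each large $n$, we have $x+td_n\in C'$ for all small $t>0$. Thus $d\in C'_x$, and $W(x)$ meets $-C'_x$.

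Lemma 2, with $\rho=I$, shows that $W$ has a zero. This means that $q\in R(I+sV)$, and so $0\in V(q)$. ∎

*Proof of Theorem 4.* Let $\Omega$ be the set of points $x$ for which there is a $\delta>0$ such that

$$B(x,\delta)\subset R(I+sT)\qquad(0<s<\delta).$$

This set is open. Let $\Sigma=X\setminus\Omega$.

Consider an operator $A=\alpha I+\beta T-z$, where $\alpha\ge1$, $\beta>0$, and $z\in X$. Then $A-I$ is accretive, and $\|A(\cdot)\|$ is lower semicontinuous by (2.3). The equation $p+tA(p)=q$ can be written

$$p+\frac{t\beta}{1+t\alpha}\,T(p)=\frac{q+tz}{1+t\alpha},$$

so it is solvable for small $t>0$ if $q\in\Omega$. Lemma 3 therefore has the following consequence.

(2.12) *For each such $A$ and each $y\in X$, there is a $q$ with $\|A(q)\|+\|q-y\|\le\|A(y)\|$ such that either $A(q)=0$ or $q\in\Sigma$.*

It is thus enough to show that $\Sigma$ is empty. Suppose it is not. The sets $\{x\mid\|T(x)\|\le M\}$ are closed, by (2.3). By Baire's theorem in $\Sigma$, there are $a\in\Sigma$, $r>0$, and $M>0$ such that $\|T(x)\|\le M$ on

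$$\Sigma'=\Sigma\cap B(a,3r).$$

Fix any $b\in X$ and $s>0$ with $\|b-a\|+sM<r$, and put $W=I+sT-b$. We shall show that $W$ has a zero. Since $b$ and $s$ are arbitrary, this will give the contradiction $a\in\Omega$.

Let $C=B(a,r)$. We have $\|W(a)\|<r$, and $\|W(x)\|\le4r$ on $\Sigma'$. Suppose that $z\in C$, $\sigma\ge0$, and

$$(2.13)\qquad y+\sigma W(y)=z.$$

By (2.2),

$$(2.14)\qquad(1+\sigma)\|y-x\|\le\|z-x-\sigma W(x)\|\qquad(\forall x\in X).$$

In particular, (2.13) has at most one solution. Taking $x=a$ shows that $y\in C$. Taking $x=z$ shows that $\|W(y)\|\le\|W(z)\|$.

For $z\in C$, put $d(z)=\operatorname{dist}(z,\Sigma)\le r$ and $\sigma(z)=d(z)/(8r)$. We claim that (2.13) is solvable for $\sigma=\sigma(z)$. This is clear if $z\in\Sigma$. Otherwise, divide $[0,\sigma(z)]$ into steps of equal length $\delta$, where $\delta\|W(z)\|<d(z)/2$. The equation is solvable at $\sigma=0$. Suppose that $y$ solves it at the division point $\sigma-\delta$, and let $A=I+\sigma W-z$. Then $\|A(y)\|=\delta\|W(y)\|<d(z)/2$. The point $q$ given by (2.12) lies in $B(a,3r)$ and satisfies $\|A(q)\|<d(z)/2$. It cannot lie in $\Sigma$, for then

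$$\|A(q)\|\ge\|q-z\|-4r\sigma\ge d(z)/2.$$

Hence $A(q)=0$. The claim follows by induction.

Let $\rho(z)$ denote this solution, and put $V=W\circ\rho$. Thus $\rho$ maps $C$ into $C$, and

$$z=\rho(z)+\sigma(z)V(z).$$

Condition (2.8) holds because $W-I$ is accretive. We verify the remaining hypotheses of Lemma 2.

On $\Sigma\cap C$ we have $\|V(z)\|\le4r$. For $z\in C\setminus\Sigma$, choose $x\in\Sigma$ with $\|z-x\|\le2d(z)$. Then $x\in\Sigma'$, and (2.14) gives

$$\sigma(z)\|V(z)\|=\|z-\rho(z)\|\le2\|z-x\|+4r\sigma(z)\le36r\sigma(z).$$

Thus $V$ is bounded by $36r$.

Next, (2.14) with $x=\rho(z')$ gives

$$\|\rho(z)-\rho(z')\|\le\|z-z'\|+36r\,|\sigma(z)-\sigma(z')|,$$

so $\rho$ is continuous. Since $T\circ\rho=s^{-1}(V-\rho+b)$ is bounded, (2.3) shows that $V$ is demicontinuous.

Finally, $-V(z)\in C_z$ for every $z\in C$. If $z\notin\Sigma$, this holds because $z-\sigma(z)V(z)=\rho(z)\in C$. If $z\in\Sigma$, it holds because $z-V(z)=b-sT(z)\in C$.

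By Lemma 2, $W(\rho(p))=V(p)=0$ for some $p$. ∎

**COROLLARY 3.1.** *An accretive operator that is weakly upper semicontinuous on all of a Banach space is m-accretive.*

*Proof.* Apply Theorem 3 to $V=I+\lambda T-z$, with $C=X$ and $r$ large. ∎

For strongly continuous mappings, the next two corollaries are due to K. Deimling [8].

**COROLLARY 3.2.** *Let $U$ be an open subset of a Banach space $X$. If $T:U\to X$ is demicontinuous and $T-kI$ is accretive for some $k>0$, then $T(U)$ is open.*

*Proof.* If $B(x_0,r)\subset U$ and $\|z-T(x_0)\|<kr$, apply Theorem 3 to $V=(T-z)/k$, with $C=X$. ∎

**COROLLARY 3.3.** *Let $C$ be a nonempty closed convex subset of a Banach space. If $P:C\to C$ is demicontinuous and $kI-P$ is accretive for some $k<1$, then $P$ has exactly one fixed point.*

*Proof.* Apply Theorem 3 to $V=(I-P)/(1-k)$, with $r$ large. Uniqueness follows from (2.1). ∎

## 3. PROOFS OF THEOREM 1 AND ITS COROLLARIES

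To deduce Theorem 1 from Theorem 4, we need a single line on which to test accretivity against a whole sequence. We find its direction by maximizing a function over a product of finite sets.

**LEMMA 4.** *Let $(v_n)$ be a bounded sequence in $X$. Suppose that $\langle v_n,x_0^*\rangle\ge2c>0$ for all $n$, where $\|x_0^*\|=1$. Then there are $u\ne0$ and numbers $a_n$, with $\inf_n2^na_n>0$, such that*

$$(3.1)\qquad\|u+a_nv_n\|\le\|u\|-ca_n\quad\text{for infinitely many }n.$$

*If $X$ is separable, reflexive, or smooth, $u$ can be chosen so that $J(u)$ consists of one point.*

*Proof.* Let $M=\sup_n\|v_n\|$. If $X$ is separable, let $(e_j,\gamma_j)_{j\ge1}$ be a dense sequence in $B(0,1)\times[-1,1]$. Otherwise, let all $e_j$ and $\gamma_j$ be zero. For $\sigma\in\{0,1\}^{\mathbb N}$ of finite support and $\tau\in\{-1,1\}^{\mathbb N}$, put

$$u(\sigma,\tau)=\sum_j2^{-j}\tau_je_j-\sum_k\sigma_ka_kv_k,$$

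$$F(\sigma,\tau)=\|u(\sigma,\tau)\|-\sum_j2^{-j}\tau_j\gamma_j-c\sum_k\sigma_ka_k,$$

where the numbers $a_k\ge0$ are still to be chosen. Evaluating $x_0^*$ at $-u(\sigma,\tau)$, we see that

$$(3.2)\qquad F(\sigma,\tau)\ge c\sum_k\sigma_ka_k-2.$$

Let $F_n$ be the maximum of $F$ over all $\tau$ and all $\sigma$ vanishing beyond the $n$th place. With $a_1,\dots,a_{n-1}$ fixed, $F_n$ is an $(M+c)$-Lipschitz function of $a_n$. It equals $F_{n-1}$ at $a_n=0$, and it tends to infinity with $a_n$, by (3.2). We can therefore choose the $a_n$ successively so that

$$F_n=F_{n-1}+2^{-n}.$$

Then $a_n\ge2^{-n}/(M+c)$, and $\sum a_n<\infty$ by (3.2).

The formula for $F$ now defines a continuous function on the compact set $\{0,1\}^{\mathbb N}\times\{-1,1\}^{\mathbb N}$. Its maximum is $\lim F_n$, which exceeds every $F_n$. Hence the maximum is attained at a pair $(\sigma,\tau)$ with $\sigma_n=1$ for infinitely many $n$. Put $u=u(\sigma,\tau)$. Changing one such $\sigma_n$ to $0$ cannot increase $F$, and this is (3.1). In particular $u\ne0$, which settles the smooth case.

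Suppose that $X$ is separable. Changing the sign of $\tau_j$ cannot increase $F$ either, so that

$$\|u-2^{1-j}\tau_je_j\|+2^{1-j}\tau_j\gamma_j\le\|u\|.$$

It follows that

$$(3.3)\qquad\tau_j\bigl(\langle e_j,u^*\rangle-\gamma_j\bigr)\ge0\qquad(\forall j,\ \forall u^*\in J(u)).$$

If $J(u)$ contained distinct points $x^*$ and $y^*$, density would give a $j$ with $\langle e_j,x^*\rangle<\gamma_j<\langle e_j,y^*\rangle$. This contradicts (3.3).

If $X$ is reflexive, we make a different choice of $u$ and $a_n$. A subsequence of $(v_n)$ converges weakly to some $v$ with $\|v\|\ge2c$. The norm of a reflexive space is Fréchet differentiable on a dense set [22]. Choose $u$ in this set with $\|u+v\|<c/2$, and let $J(u)=\{u^*\}$. Then

$$\langle v,u^*\rangle\le2\|u+v\|-\|v\|<-c.$$

With $a_n=2^{-n}$, we have $\|u+a_nv_n\|=\|u\|+a_n\langle v_n,u^*\rangle+o(a_n)$, and (3.1) follows. ∎

**LEMMA 5.** *Let $T$ be a single-valued accretive operator with open domain, satisfying condition* (b) *or* (c) *of Theorem 1 on that domain. Then* (2.3) *holds at every $x\in D(T)$.*

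*Proof.* Suppose not. After passing to a subsequence, we may assume that $\|x_n-x\|\le4^{-n}$ and that the vectors $v_n=T(x_n)-T(x)$ satisfy the hypothesis of Lemma 4. Take $u$ and $a_n$ from that lemma.

Fix $t>0$ so small that $y=x-tu\in D(T)$, and put

$$w_t=T(y)-T(x),\qquad u_n=t^{-1}(x_n-y)=u+t^{-1}(x_n-x).$$

Accretivity gives

$$0\le[u_n,v_n-w_t]\le[u_n,v_n]+[u_n,-w_t].$$

For the indices in (3.1),

$$[u_n,v_n]\le\frac{\|u_n+a_nv_n\|-\|u_n\|}{a_n}\le-c+\frac{2\cdot4^{-n}}{ta_n},$$

and the last term tends to zero. Since $u_n\to u$, upper semicontinuity yields

$$[u,-w_t]\ge c\qquad\text{for all small }t>0.$$

Under (c) this is impossible, because $\|w_t\|\to0$. Under (b) it is also impossible, because $[u,\cdot\,]$ is then a continuous linear functional and $w_t\to0$ weakly. ∎

*Proof of Theorem 1.* Condition (2.3) is evident under (a), and it follows from Lemma 5 under (b) or (c). Theorem 4 shows that $T$ is m-accretive.

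For the example, let $X=C([0,1]^{\omega_1})$, with the supremum norm. Write the points of the cube as $k=(k_\alpha)_{\alpha<\omega_1}$. Let $X_\alpha$ consist of the functions that depend only on the coordinates $k_\gamma$ with $\gamma<\alpha$. By the Stone–Weierstrass theorem, each member of $X$ depends on only countably many coordinates. Hence $X=\bigcup_{\alpha<\omega_1}X_\alpha$. Let

$$Y_\alpha=\{0\}\cup\bigcup_{\gamma<\alpha}X_\gamma,$$

and choose a linear projection $\pi_\alpha$ of $X_\alpha$ onto $Y_\alpha$, not necessarily continuous.

For $0\le t\le1$, put $\beta(0,t)=0$ and

$$\beta(r,t)=\sin\Bigl(2\pi\min\Bigl\{1,\frac t{\min\{r,1\}}\Bigr\}\Bigr)\qquad(r>0).$$

This function is continuous in each variable separately. For each $r>0$, the function $\beta(r,\cdot)$ takes both the values $1$ and $-1$.

Let $T(0)$ be the constant function $1$. By transfinite recursion, define $T$ on $X_\alpha\setminus Y_\alpha$ by

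$$(3.4)\qquad T(x)(k)=(1-|\theta|)\,T(\pi_\alpha x)(k)+\theta,\qquad\text{where }\theta=\beta(\|x-\pi_\alpha x\|,k_\alpha).$$

By induction, $T(x)\in X$ and $\|T(x)\|\le1$. Formula (3.4) remains true for $x\in Y_\alpha$, since then $\theta=0$ and $\pi_\alpha x=x$.

The projection $\pi_\alpha$ maps each line in $X_\alpha$ affinely into $\{0\}$ or into some $X_\gamma$ with $\gamma<\alpha$. By induction on $\alpha$, formula (3.4) shows that $x\mapsto T(x)(k)$ is continuous on every line, for each $k$. A bounded, pointwise convergent sequence in $X$ converges weakly. Hence $T$ is hemicontinuous.

Let $x\ne y$, and let $\alpha$ be the least ordinal with $x,y\in X_\alpha$. We may assume that $x\notin Y_\alpha$. Choose $k$ and $\varepsilon=\pm1$ with $\varepsilon(x-y)(k)=\|x-y\|$. This equation is unaffected by a change in $k_\alpha$, so by (3.4) we can arrange that $T(x)(k)=\varepsilon$. Then $\varepsilon(T(x)-T(y))(k)\ge0$, and (1.1) follows. Thus $T$ is accretive.

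Finally, if $x\in X_\alpha\setminus Y_\alpha$, then $T(x)$ depends on $k_\alpha$ while $x$ does not, so $x+T(x)\ne0$. Also $T(0)\ne0$. Hence $0\notin R(I+T)$. ∎

*Proof of Corollary 1.1.* Theorem 1 applies to $S=T-kI$, and $T=k(I+k^{-1}S)$. Thus $T$ is surjective. It is injective by (1.1) for $S$. ∎

*Proof of Corollary 1.2.* For $\lambda>0$, define $x_0=x$ and $x_n+\lambda T(x_n)=x_{n-1}$. By (1.1), $\|T(x_n)\|\le\|T(x_{n-1})\|$. Let $u_\lambda(0)=x$, and let $u_\lambda(t)=x_n$ for $(n-1)\lambda<t\le n\lambda$. Then

$$u_\lambda(n\lambda)=x-\int_0^{n\lambda}T(u_\lambda(s))\,ds,\qquad\|T(u_\lambda(s))\|\le\|T(x)\|.$$

Since $T$ is m-accretive, the theorem of M. G. Crandall and T. M. Liggett [7] shows that, as $\lambda\to0$, the functions $u_\lambda$ converge uniformly on bounded intervals to a continuous function $u$. By (2.3), $T(u_\lambda(s))\to T(u(s))$ weakly. Hence $T\circ u$ is bounded, and by (2.3) again it is weakly continuous. Dominated convergence gives

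$$\langle u(t),x^*\rangle=\langle x,x^*\rangle-\int_0^t\langle T(u(s)),x^*\rangle\,ds\qquad(\forall x^*\in X^*).$$

Thus $u$ is a solution.

Let $z=u_1-u_2$ be the difference of two solutions, and let $t>0$. Choose $x^*\in J(z(t))$ with $\langle T(u_1(t))-T(u_2(t)),x^*\rangle\ge0$. For $0<s<t$,

$$\|z(t)\|-\|z(t-s)\|\le\langle z(t)-z(t-s),x^*\rangle.$$

The upper left derivative of the continuous function $\|z(\cdot)\|$ is therefore nonpositive at every $t>0$. So this function is nonincreasing, which also proves uniqueness. ∎

## 4. PROOFS OF THEOREM 2 AND ITS COROLLARIES

We use the theorem of C. Bessaga and A. Pełczyński [2]: if $X$ has no subspace isomorphic to $c_0$ and $\sum|\langle y_n,x^*\rangle|<\infty$ for every $x^*\in X^*$, then $\sum y_n$ converges unconditionally.

**LEMMA 6.** *Suppose that $X$ has no subspace isomorphic to $c_0$, and let $(v_n)$ be a sequence of unit vectors. Then there are $u\in X$ and a bounded sequence of positive numbers $a_n$ such that*

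$$(4.1)\qquad\|u+a_nv_n\|\le\|u\|-2^{-n}\quad\text{for infinitely many }n.$$

*Proof.* For $\sigma\in\{-1,0,1\}^{\mathbb N}$ of finite support, put

$$F(\sigma)=\Bigl\|\sum_k\sigma_ka_kv_k\Bigr\|-\sum_k2^{-k}|\sigma_k|.$$

Let $F_n$ be the maximum of $F$ over the $\sigma$ vanishing beyond the $n$th place, so that $F_0=0$. As a function of $a_n\ge0$, the number $F_n$ is continuous, equals $F_{n-1}$ at $0$, and tends to infinity. Choose the $a_n>0$ successively so that $F_n=1-2^{-n}$.

All the finite sums $\sum\sigma_ka_kv_k$ then have norm at most $2$. Hence $a_n\le2$, and $\sum|\langle a_kv_k,x^*\rangle|\le2\|x^*\|$ for every $x^*$. By the theorem just quoted, $\sum a_kv_k$ converges unconditionally. The series $\sum\sigma_ka_kv_k$ therefore converges uniformly for $\sigma\in\{-1,0,1\}^{\mathbb N}$, and $F$ is continuous on this compact set.

The maximum of $F$ is $1$, so it is attained at some $\sigma$ of infinite support. Since $F(-\sigma)=F(\sigma)$, we may assume that $\sigma_n=-1$ for infinitely many $n$. Put $u=\sum\sigma_ka_kv_k$. Changing one such $\sigma_n$ to $0$ cannot increase $F$, and this is (4.1). ∎

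*Proof of Theorem 2.* Assume (a), and give $X$ any equivalent norm. Suppose that an accretive operator $T$ is not locally bounded at a point $x\in\operatorname{int}D(T)$. Choose $x_n$ and $z_n\in T(x_n)$ with

$$\|x_n-x\|\le4^{-n},\qquad\|z_n\|\ge4^n.$$

Apply Lemma 6 to $v_n=z_n/\|z_n\|$. Choose $t>0$ with $y=x-tu\in D(T)$, and let $w\in T(y)$. Inequality (1.1), for the points $x_n$ and $y$ and with $\lambda=ta_n/\|z_n\|$, gives

$$t\|u\|-4^{-n}\le t\|u+a_nv_n\|+4^{-n}+ta_n\|w\|\,4^{-n}.$$

By (4.1), it follows that $t\,2^{-n}\le(2+ta_n\|w\|)\,4^{-n}$ for infinitely many $n$. This is impossible, since $(a_n)$ is bounded. Thus (b) holds.

Now suppose that $X$ has a subspace $Y$ with a basis $(e_n)$ equivalent to the usual basis of $c_0$. Extend the coordinate functionals to functionals $\xi_n\in X^*$ with $\|\xi_n\|\le L$. Put

$$\nu(x)=2L\operatorname{dist}(x,Y),\qquad|x|=\max\Bigl\{\nu(x),\ \sup_n|\xi_n(x)|\Bigr\}.$$

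Clearly $|x|\le2L\|x\|$. Let $L'$ be such that $\|y\|\le L'\sup_n|\xi_n(y)|$ on $Y$. Approximating $x$ by elements of $Y$, we obtain

$$\|x\|\le L'\sup_n|\xi_n(x)|+(1+LL')\operatorname{dist}(x,Y).$$

So $|\cdot|$ is an equivalent norm. Since $\xi_n\to0$ pointwise on $Y$, we also have

$$(4.2)\qquad\limsup_n|\xi_n(x)|\le L\operatorname{dist}(x,Y)\le\tfrac12|x|.$$

Define

$$p_n(x)=\max\Bigl\{\nu(x),\ \sup_{k\ne n}|\xi_k(x)|\Bigr\},\qquad\gamma_n(x)=\xi_n(x)-p_n(x)-\frac1n,$$

$$T(x)=\sum_nn^2\max\{\gamma_n(x),0\}\,e_n.$$

For each $x$, the inequality $\xi_n(x)>p_n(x)$ holds for at most one $n$. Thus the sum has at most one nonzero term. Since $T(2e_n/n)=ne_n$, the operator $T$ is not locally bounded at $0$.

Let $x\ne0$. By (4.2), there is an $n_0$ such that $|\xi_n(y)|<|y|=p_n(y)$ for all $n>n_0$ and all $y$ near $x$. Hence $T$ is continuous at $x$. For fixed $u$ and $t\ge0$, we have $\gamma_n(tu)=t(\xi_n(u)-p_n(u))-1/n$, and the coefficient of $t$ is positive for at most one $n$. So $T(tu)=0$ for all small $t\ge0$. Thus $T$ is strongly continuous on each line.

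To prove accretivity, let $u=x-y\ne0$. Suppose first that $|\xi_n(u)|=|u|$ for some $n$. Interchanging $x$ and $y$ if necessary, we may assume that $\xi_n(u)=|u|$. Then

$$\gamma_n(x)-\gamma_n(y)\ge\xi_n(u)-p_n(u)\ge0.$$

Hence $\xi_n(T(x)-T(y))\ge0$, and (1.1) holds for $|\cdot|$. If there is no such $n$, then $|u|=\nu(u)$ by (4.2). In this case (1.1) holds because $T(x)-T(y)\in Y$.

Finally, let $z\in X$ and $\lambda>0$. If $T(z)=0$, then $z+\lambda T(z)=z$. Otherwise $\gamma_n(z)>0$ for some $n$. Put

$$s=\frac{\lambda n^2\gamma_n(z)}{1+\lambda n^2},\qquad x=z-se_n.$$

Then $\gamma_n(x)=\gamma_n(z)-s=s/(\lambda n^2)>0$, so $x+\lambda T(x)=z$. Thus $T$ is m-accretive. ∎

*Proof of Corollary 2.1.* A reflexive space has no subspace isomorphic to $c_0$. In each case, therefore, the operator is locally bounded by Theorem 2. Lemma 5 then gives demicontinuity. ∎

*Proof of Corollary 2.2.* Theorem 2 gives local boundedness at interior points. The converse uses a standard weak-limit argument for the resolvents. Suppose that $T$ is bounded on $B(x,4r)$, and let $y\in B(x,r)$. For $\lambda>0$, write $y=y_\lambda+\lambda w_\lambda$ with $w_\lambda\in T(y_\lambda)$. By (1.1),

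$$(4.3)\qquad\|y_\lambda-z\|\le\|y-z-\lambda b\|\qquad(\forall z\in D(T),\ \forall b\in T(z)).$$

Taking $z\in D(T)\cap B(x,r)$, we see that $y_\lambda\in B(x,4r)$ for small $\lambda$. Hence $w_\lambda$ converges weakly to some $w$ along a sequence $\lambda\to0$.

Now choose $z$ and $b\in T(z)$ with $z+b=y+w$. Choose $x^*\in J(y-z)$ with $\langle-b,x^*\rangle=[y-z,-b]$. By (4.3),

$$\|y-z\|-\lambda\langle w_\lambda,x^*\rangle=\langle y_\lambda-z,x^*\rangle\le\|y-z-\lambda b\|.$$

Subtracting $\|y-z\|$, dividing by $\lambda$, and passing to the limit, we obtain $\langle b-w,x^*\rangle\le0$. But $b-w=y-z$, so this says that $\|y-z\|\le0$. Thus $y=z\in D(T)$, and $B(x,r)\subset D(T)$. ∎

*Proof of Corollary 2.3.* The mapping $J$ is single-valued and strongly continuous away from $0$. By maximality, $T(x)$ is the set of all $v$ such that

$$\langle v-w,J(x-y)\rangle\ge0\qquad(\forall y\ne x,\ \forall w\in T(y)).$$

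Hence $T(x)$ is closed and convex. The same description shows that $v\in T(x)$ whenever $x_n\to x$, $v_n\in T(x_n)$, and $v_n\to v$ weakly. By Theorem 2, $T$ is locally bounded. Since $X$ is reflexive, these properties imply that $T$ is weakly upper semicontinuous. Corollary 3.1 now applies. ∎

## REFERENCES

1. Ph. Bénilan, *Équations d'évolution dans un espace de Banach quelconque et applications.* Thèse, Orsay, 1972.

2. C. Bessaga and A. Pełczyński, *On bases and unconditional convergence of series in Banach spaces.* Studia Math. 17 (1958), 151–164.

3. D. Bothe, *Upper semicontinuous perturbations of m-accretive operators and differential inclusions with dissipative right-hand side.* Banach Center Publ. 35 (1996), 139–148.

4. A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions.* Proc. Amer. Math. Soc. 16 (1965), 605–611.

5. F. E. Browder, *Nonlinear operators and nonlinear equations of evolution in Banach spaces.* Proc. Sympos. Pure Math., Vol. XVIII, Part 2. Amer. Math. Soc., Providence, R. I., 1976.

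6. J. Caristi, *Fixed point theorems for mappings satisfying inwardness conditions.* Trans. Amer. Math. Soc. 215 (1976), 241–251.

7. M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces.* Amer. J. Math. 93 (1971), 265–298.

8. K. Deimling, *Zeros of accretive operators.* Manuscripta Math. 13 (1974), 365–374.

9. I. Ekeland, *On the variational principle.* J. Math. Anal. Appl. 47 (1974), 324–353.

10. J. Elton, *Extremely weakly unconditionally convergent series.* Israel J. Math. 40 (1981), 255–258.

11. P. M. Fitzpatrick, P. Hess, and T. Kato, *Local boundedness of monotone-type operators.* Proc. Japan Acad. 48 (1972), 275–277.

12. V. P. Fonf, *Weakly extremal properties of Banach spaces.* Math. Notes 45 (1989), 488–494.

13. ———, *On exposed and smooth points of convex bodies in Banach spaces.* Bull. London Math. Soc. 28 (1996), 51–58.

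14. T. Kato, *Demicontinuity, hemicontinuity and monotonicity.* II. Bull. Amer. Math. Soc. 73 (1967), 886–889.

15. ———, *Accretive operators and nonlinear evolution equations in Banach spaces.* Proc. Sympos. Pure Math., Vol. XVIII, Part 1, pp. 138–161. Amer. Math. Soc., Providence, R. I., 1970.

16. R. H. Martin, Jr., *A global existence theorem for autonomous differential equations in a Banach space.* Proc. Amer. Math. Soc. 26 (1970), 307–314.

17. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space.* Duke Math. J. 29 (1962), 341–346.

18. C. H. Morales, *Zeros for strongly accretive set-valued mappings.* Comment. Math. Univ. Carolin. 27 (1986), 455–469.

19. R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators.* Michigan Math. J. 16 (1969), 397–407.

20. S. Simons, *A convergence theorem with boundary.* Pacific J. Math. 40 (1972), 703–708.

21. M. Sion, *On general minimax theorems.* Pacific J. Math. 8 (1958), 171–176.

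22. S. L. Troyanski, *On locally uniformly convex and differentiable norms in certain non-separable Banach spaces.* Studia Math. 37 (1971), 173–180.

23. L. Veselý, *Some new results on accretive multivalued operators.* Comment. Math. Univ. Carolin. 30 (1989), 45–55.
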